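\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bu{\mathbf{u}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\om{\mathbf{\Omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\err}{err}

\title{The sample cost of the univariate Christoffel function:\\ exact limits for anomaly detection from distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

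\begin{document}
\maketitle

\begin{abstract}
The univariate Christoffel function (UCF) of Grivet, Henrion, Lasserre and Trav\'e-Massuy\`es scores a query point of $\R^d$ through its distances to $N$ data points, and so avoids inverting a large moment matrix. We determine what this reduction costs in samples as $d\to\infty$, when the covariance has its eigenvalues in a fixed interval $[1,a^2]$. A detector is judged by its \emph{resolution}: the factor by which the Mahalanobis radius of a point must exceed the typical one to guarantee detection. For the distributions considered, the multivariate Christoffel function of degree one has resolution $1$ once $N\gg d$.

For Gaussian data, fixed $k\ge1$ and $d^{k-1}\ll N\ll d^k$, the best detector that sees only the distances from the query has worst-case resolution exactly $\coth((k+1)\artanh(1/a))$. For Gaussian data and subexponential $N\to\infty$, thresholding the UCF at any degree gives no better resolution than at degree one. With a single stretched axis and $a^2\ge2$, that resolution exceeds $0.81a$, although the same distances allow resolution $1$. Finally, for every $1<R<(a+1/a)/2$ we construct a smooth positive density on an ellipsoid for which every detector based on these distances needs exponentially many samples to detect all points at radius $R$.
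\end{abstract}

\noindent\textbf{Key words.} Anomaly detection, Christoffel function, distance profile, sample complexity, Chebyshev polynomials.

\smallskip
\noindent\textbf{AMS subject classifications.} 62H15, 62C20, 42C05, 68T05.

\section{Introduction}

An anomaly detector must decide, from a sample of normal data, whether a new point is compatible with them. The Christoffel function (CF) gives a score for this task which has a clear geometric meaning and few parameters \cite{LP,LPP,Ducharlet}. Its drawback is the moment matrix, of size $\binom{n+d}{d}$ for degree $n$ in dimension $d$.

Grivet, Henrion, Lasserre and Trav\'e-Massuy\`es \cite{GHLT} recently proposed a way around this matrix. Given a query $\x$, they push the data forward by $\y\mapsto\|\y-\x\|^2$ and evaluate at $0$ the CF of the resulting measure $\nu_\x$ on the half-line. This score, the UCF, needs only a Hankel matrix of size $n+1$. For the population measure in fixed dimension, they prove that its reciprocal grows at most polynomially in $n$ in the interior of the support and exponentially outside. They also report strong benchmark results, and argue that the reduction preserves the geometry of the data because $\nu_\x$ changes with $\x$. This raises two questions. How much of that geometry can be read from $\nu_\x$ with a finite sample in high dimension? And how much of the readable part does the UCF extract?

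The first question concerns other methods too. The nearest-neighbor distance \cite{knn}, the distance to a measure \cite{Chazal} and radial kernel density estimates are all functions of the empirical version of $\nu_\x$. Up to a square root, $\nu_\x$ is the \emph{distance profile} of Dubey, Chen and M\"uller \cite{DCM}, who show that the family of all profiles determines the measure. Gu, Akoglu and Rinaldo \cite{GAR} give sufficient conditions for the distance to a measure to detect anomalies. The known negative results that we are aware of concern particular statistics. Distances concentrate in high dimension \cite{Beyer}, and nearest-neighbor scores can miss shifts along directions of small variance \cite{Yang}. For kernel two-sample statistics, Yan and Zhang \cite{YZ} show that the order of the moments which can be detected depends on the power of $d$ that $N$ reaches. We know of no earlier lower bound that holds for every function of the profile and separates this class from the multivariate CF.

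Our method is closest to that of Kong and Valiant \cite{KV}. In a regression problem with $N<d$, they approximate a quadratic form in an inverse covariance by a polynomial one, and prove matching lower bounds. Bounding $\x^T\Sigma^{-1}\x$ from the numbers $\x^T\Sigma^j\x$ is a classical topic \cite{GM}, and Chebyshev extrema serve as a hard spectrum in \cite{Chewi}. We also use the saddlepoint method \cite{Daniels}, the star order of reliability theory \cite{BP}, and distance-invariant point sets \cite{DGS}.

\subsection*{Contribution}

We answer both questions for Gaussian data, and show that the answer to the first can be much worse for other data. Throughout, $d\to\infty$ and the covariance $\Sigma$ has its eigenvalues in $[1,a^2]$, with $a>1$ fixed. Normal points have Mahalanobis radius $r(\x)=(\x^T\Sigma^{-1}\x/d)^{1/2}$ close to $1$. A class of detectors has resolution $R_*$ if it can separate normal points from all points with $r\geq R$ when $R>R_*$, and does no better than guessing when $R<R_*$.

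\paragraph{An exact limit for every use of the distances}
For Gaussian data and $d^{k-1}\ll N\ll d^k$, the best resolution obtainable from the distances to the query is, in the worst case over the spectrum,
\begin{equation}\label{eq:Rstar}
R_k^*(a)=\frac{(a+1)^{k+1}+(a-1)^{k+1}}{(a+1)^{k+1}-(a-1)^{k+1}}=\coth\big((k+1)\artanh(1/a)\big)\ \ge\ \frac a{k+1}.
\end{equation}
Theorem \ref{thm:main} gives the exact value for each limiting spectral distribution with at least $k+1$ support points, and Corollary \ref{cor:worst} gives \eqref{eq:Rstar}. The lower bound holds even for detectors that know the distribution. For instance, detecting all points at twice the normal radius takes about $d^4$ samples in the worst case when $a=10$, and about $d^{53}$ when $a=100$. The multivariate CF of degree one does it with any $N\gg d$.

\paragraph{A higher degree does not improve the UCF}
For Gaussian data with a limiting spectrum, $N\to\infty$ and $\log N=o(d)$, we compute the resolution of detectors that threshold the UCF (Theorem \ref{thm:ucf}). It is attained at degree one and does not depend on $N$. Thus the UCF gains nothing from the successive steps in \eqref{eq:Rstar}. The reason is a monotonicity property, valid at all degrees, by which the UCF measures the \emph{relative spread} of the distances.

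\paragraph{An exponential separation}
For every $1<R<R_1^*(a)=(a+1/a)/2$ we construct a symmetric, smooth, positive density on an ellipsoid for which the distances to $e^{cd}$ samples do not reveal certain points with $r\ge R$ (Theorem \ref{thm:exp}). These points lie outside the support, at a distance proportional to its diameter, and the multivariate CF again finds them with $N\gg d$. The constant $(a+1/a)/2$ is optimal among symmetric distributions satisfying a standard concentration condition.

\subsection*{Structure}
Section \ref{sec:background} defines the detectors and their resolution. Section \ref{sec:gauss} determines what distances can achieve on Gaussian data. Section \ref{sec:ucf} treats the UCF and works out an example. Section \ref{sec:exp} contains the exponential lower bound, and Section \ref{sec:conclusion} discusses the scope of the results.

\section{Background: Christoffel functions and profile detectors}\label{sec:background}

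\subsection{The multivariate and univariate scores}

For a probability measure $\nu$ on a Euclidean space, with finite moments, the CF of degree $n$ is
\[
\Lambda_n^\nu(\x)=\min\Big\{\int P^2\,d\nu:\ \deg P\le n,\ P(\x)=1\Big\}.
\]
If $\nu$ has mean $\mathbf m$ and invertible covariance $\mathbf C$, then
\begin{equation}\label{eq:deg1}
1/\Lambda_1^\nu(\x)=1+(\x-\mathbf m)^T\mathbf C^{-1}(\x-\mathbf m).
\end{equation}

For each $d$, let $\mu$ be a centered probability measure on $\R^d$ whose covariance satisfies $\spec\Sigma\subset[1,a^2]$. By \eqref{eq:deg1}, $1/\Lambda_1^\mu(\x)=1+d\,r(\x)^2$. Let $\X,\Y_1,\dots,\Y_N$ be independent with law $\mu$, and let $\mu_N$ be the empirical measure of the $\Y_i$. For $\x\in\R^d$, put
\[
D(\x)=\big(\|\Y_1-\x\|^2,\dots,\|\Y_N-\x\|^2\big).
\]
The entries of $D(\x)$ are independent with a common law $\nu_\x$, and $\hat\nu_\x$ denotes their empirical measure. The UCF score of \cite{GHLT} is $\Lambda_n^{\hat\nu_\x}(0)$, small values indicating an anomaly. We write $\kappa_j(\x)$ and $\hat\kappa_j(\x)$ for the cumulants of $\nu_\x$ and $\hat\nu_\x$.

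All limits are taken as $d\to\infty$, with $N=N(d)$, and inequalities are asserted for large $d$. The constants $c,C>0$ depend only on parameters that are declared fixed. We write $\R_k[t]$ for the real polynomials of degree at most $k$.

\subsection{Detectors and their resolution}

\begin{definition}
A \emph{profile detector} is a measurable map $\psi:\R_+^N\to[0,1]$, which flags $\x$ with probability $\psi(D(\x))$. It may depend on $d$, $N$ and $\mu$. It is a \emph{UCF detector} if $\psi(D(\x))$ is a function of $\Lambda_1^{\hat\nu_\x}(0),\dots,\Lambda_{N-1}^{\hat\nu_\x}(0)$ that is nonincreasing in each argument.
\end{definition}

Scores of degree $n\ge N$ vanish at points outside the sample, so no degree is omitted. UCF detectors include thresholding at any degree, votes among degrees, and thresholds calibrated on independent data.

\begin{definition}
The \emph{risk} of $\psi$ at radius $R$ is
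\[
\err_R(\psi)=\E\,\psi(D(\X))+\sup_{r(\x)\ge R}\E\,[1-\psi(D(\x))].
\]
A class of detectors has \emph{resolution} $R_*$ if the following two conditions hold. For every $R>R_*$, some sequence in the class has $\err_R\to0$. For every $R<R_*$, all sequences in the class have $\liminf\err_R\ge1$.
\end{definition}

A detector that ignores the data has risk exactly $1$. Our lower bounds rest on the following observation. If $\X'$ is any random point independent of the sample, then bounding the supremum by an average gives
\begin{equation}\label{eq:mix}
\err_R(\psi)\ \ge\ 1+\E\,\psi(D(\X))-\E\,\psi(D(\X'))-\Pr(r(\X')<R).
\end{equation}

\subsection{The multivariate benchmark}

Call the sequence $\mu$ \emph{concentrated} if $\mu$ is centrally symmetric, $r(\X)\to1$ in probability, and for a fixed $C$
\[
\E\,e^{\langle\bu,\X\rangle}\le e^{C\|\bu\|^2}\quad(\bu\in\R^d),\qquad \E\,(\|\X\|^2-\tr\Sigma)^4\le Cd^2 .
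\]
Gaussian measures are concentrated. The risk of a test that sees the query and the whole sample is defined as above. The next fact is standard.

\begin{prop}\label{prop:bench}
Let $\mu$ be concentrated, $N/d\to\infty$ and $R>1$. The test that flags $\x$ when $1/\Lambda_1^{\mu_N}(\x)>d(1+R^2)/2$ has risk at radius $R$ tending to $0$.
\end{prop}

\begin{proof}
For sub-Gaussian vectors, $\E\|N^{-1}\sum_i\Y_i\Y_i^T-\Sigma\|\le C(\sqrt{d/N}+d/N)$ in operator norm \cite[Theorem 4.7.1]{Vershynin}. The sample mean has expected squared norm at most $a^2d/N$. By \eqref{eq:deg1}, $(d\,\Lambda_1^{\mu_N}(\x))^{-1}=(1+o_\Pr(1))\,r(\x)^2+o_\Pr(1)$ uniformly in $\x$.
\end{proof}

\section{What distances reveal about Gaussian data}\label{sec:gauss}

In Sections \ref{sec:gauss} and \ref{sec:ucf}, $\mu=\mathcal N(0,\Sigma)$. Distances are invariant under rotations, so we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The theorems use the following hypothesis.
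\begin{itemize}
\item[(G)] The measures $d^{-1}\sum_i\delta_{\lambda_i}$ converge weakly to a probability measure $\tau$, and $\spec\Sigma$ converges in Hausdorff distance to a compact set $S\subset[1,a^2]$.
\end{itemize}
Every sequence of covariances has a subsequence satisfying (G). The set $S$ contains the support of $\tau$, and it also records isolated eigenvalues.

\begin{rem}[Compact support]\label{rem:compact}
The setting of \cite{GHLT} is a positive density on a compact set. To return to it, fix $\varepsilon>0$ and condition $\mu$ on the ellipsoid $\om=\{r\le1+\varepsilon\}$, keeping the same function $r$. Since $\mu(\om^c)\le e^{-\varepsilon^2d/2}$, every risk changes by at most $(2N+1)e^{-\varepsilon^2d/2}$. Our Gaussian theorems therefore hold for the conditioned measure whenever $\log N=o(d)$. A point with $r\ge R>1+\varepsilon$ is at distance at least $(R-1-\varepsilon)\sqrt d$ from $\om$, whose diameter is at most $2a(1+\varepsilon)\sqrt d$.
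\end{rem}

\subsection{The law of the squared distance}

Let $Z\sim\nu_\x$, with density $q_\x$. For $\operatorname{Re}s<1/(2a^2)$ one has $\E\,e^{sZ}=e^{K_\x(s)}$, where
\begin{equation}\label{eq:K}
K_\x(s)=\sum_{i=1}^d\Big[-\frac12\log(1-2s\lambda_i)+\frac{s\,x_i^2}{1-2s\lambda_i}\Big].
\end{equation}
Expanding at $s=0$ gives
\begin{equation}\label{eq:cum}
\kappa_{j+1}(\x)=2^j(j+1)!\,\Big[\x^T\Sigma^j\x+\frac{\tr\Sigma^{j+1}}{j+1}\Big],\qquad j\ge0 .
\end{equation}
So each cumulant of the profile carries one of the numbers $\x^T\Sigma^j\x$, whereas the quantity of interest is $\x^T\Sigma^{-1}\x$. We will see that each new cumulant costs a factor $d$ in sample size.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lem}\label{lem:est}
Fix $B$. Let $\|\x\|^2\le Bd$, $K=K_\x$, and $s=\theta+it$ with $\theta,t$ real and $|\theta|\le1/(4a^2)$.
\begin{itemize}
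\item[(a)] $cd\le K''(\theta)\le Cd$, $\ |K'''(s)|\le Cd$, and $|e^{K(s)-K(\theta)}|\le(1+t^2)^{-d/4}$.
\item[(b)] $\E\exp(|Z-\kappa_1(\x)|/\sqrt d)\le C$.
\item[(c)] Put $z=K'(\theta)$, $\sigma_\theta=K''(\theta)^{1/2}$ and
\[
g_\theta(y)=\sigma_\theta\,e^{\theta(z+\sigma_\theta y)-K(\theta)}\,q_\x(z+\sigma_\theta y).
\]
Then $g_\theta\to\varphi$ in $L^\infty(\R)$ and in $L^1(\R)$, uniformly in $\Sigma$, $\x$ and $\theta$.
\end{itemize}
\end{lem}

\begin{proof}
We have $1-2\theta\lambda_i\in[\frac12,\frac32]$ and $|1-2s\lambda_i|\ge\frac12$. The bounds on the derivatives follow by differentiating \eqref{eq:K}. Next, $|1-2s\lambda_i|^2\ge(1-2\theta\lambda_i)^2(1+t^2)$. Also, the real part of
\[
\frac{s}{1-2s\lambda_i}=\frac1{2\lambda_i}\Big(\frac1{1-2s\lambda_i}-1\Big)
\]
is largest at $t=0$. This proves (a). By (a), $K(\theta)-\theta\kappa_1(\x)\le Cd\theta^2$, and taking $\theta=\pm d^{-1/2}$ gives (b).

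The function $g_\theta$ is a probability density. Its characteristic function at $\omega$ is
\[
\exp\big(K(\theta+i\omega/\sigma_\theta)-K(\theta)-i\omega z/\sigma_\theta\big)=\exp\big(-\omega^2/2+O(|\omega|^3/\sqrt d)\big).
\]
By (a), its modulus is at most $(1+\omega^2/(Cd))^{-d/4}\le(1+\omega^2/(4C))^{-1}$. Along any sequence of choices of $(\Sigma,\x,\theta)$, it therefore converges in $L^1$ to $e^{-\omega^2/2}$. Fourier inversion gives uniform convergence of $g_\theta$, and Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

\begin{lem}\label{lem:hell}
Fix $B$ and $k\ge1$. Suppose that $\|\x\|^2\le Bd$ and that $\x'^T\Sigma^j\x'=\x^T\Sigma^j\x$ for $0\le j\le k$. Then
\[
\int(\sqrt{q_\x}-\sqrt{q_{\x'}})^2\,dz\le Cd^{-k}.
\]
Consequently the laws of $D(\x)$ and $D(\x')$ are within $C\sqrt{N/d^k}$ in total variation.
\end{lem}

\begin{proof}
Insert
\[
\frac s{1-2s\lambda}=s\sum_{j=0}^k(2s\lambda)^j+\frac{s(2s\lambda)^{k+1}}{1-2s\lambda}
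\]
into \eqref{eq:K}. The polynomial parts agree for $\x$ and $\x'$, so
\begin{equation}\label{eq:Kdiff}
|K_{\x'}(s)-K_\x(s)|\le Cd\,|s|^{k+2}\qquad\text{for }|\operatorname{Re}s|\le1/(4a^2).
\end{equation}
Let $|\theta|\le d^{-1/3}$ and $z=K_\x'(\theta)$. As $k\ge1$, \eqref{eq:Kdiff} gives $|K_{\x'}(\theta)-K_\x(\theta)|\le C$. Both densities are given by the inversion formula
\[
q(z)=\frac1{2\pi}\int_\R e^{K(\theta+it)-(\theta+it)z}\,dt .
\]
From $|e^u-e^v|\le|u-v|\max(|e^u|,|e^v|)$, \eqref{eq:Kdiff} and Lemma \ref{lem:est}(a), we obtain
\begin{align*}
|q_{\x'}(z)-q_\x(z)|&\le Cd\,e^{K_\x(\theta)-\theta z}\int_\R|\theta+it|^{k+2}(1+t^2)^{-d/4}\,dt\\
&\le C\sqrt d\,e^{K_\x(\theta)-\theta z}\,(|\theta|+d^{-1/2})^{k+2}.
\end{align*}
Lemma \ref{lem:est}(c) at $y=0$ gives $q_\x(z)\ge c\,d^{-1/2}e^{K_\x(\theta)-\theta z}$. With $\kappa_1=\kappa_1(\x)=\kappa_1(\x')$, Lemma \ref{lem:est}(a) gives $|z-\kappa_1|\ge cd|\theta|$. Hence
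\[
\frac{|q_{\x'}(z)-q_\x(z)|}{q_\x(z)}\le Cd^{-k/2}\Big(1+\frac{|z-\kappa_1|}{\sqrt d}\Big)^{k+2}
\]
on an interval $J$ containing $[\kappa_1-cd^{2/3},\kappa_1+cd^{2/3}]$.

On $J$ we bound $(\sqrt{q_\x}-\sqrt{q_{\x'}})^2$ by $(q_\x-q_{\x'})^2/q_\x$, and outside $J$ by $q_\x+q_{\x'}$. By Lemma \ref{lem:est}(b), the two integrals are at most $Cd^{-k}$ and $Ce^{-cd^{1/6}}$. The last assertion follows because the squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation.
\end{proof}

\subsection{The exact resolution}

For $k\ge1$, define $R_k(\tau,S)\ge1$ by
\begin{equation}\label{eq:Rk}
R_k(\tau,S)^2=\inf\Big\{\int t\,p(t)\,d\tau(t):\ p\in\R_k[t],\ \ t\,p(t)\ge1\text{ on }S\Big\}.
\end{equation}
To a point $\x$ we attach the measure
\[
\rho_\x=\frac1d\sum_{i=1}^d\frac{x_i^2}{\lambda_i}\,\delta_{\lambda_i}.
\]
Writing $m_j(\rho)=\int t^j\,d\rho$, we have $m_0(\rho_\x)=r(\x)^2$ and $m_{j+1}(\rho_\x)=\x^T\Sigma^j\x/d$. Every finite nonnegative measure on $\spec\Sigma$ is of the form $\rho_\x$. The variables $X_i^2/\lambda_i$ are independent with mean $1$ and variance $2$, so under (G) the random measure $\rho_\X$ converges weakly to $\tau$ in probability.

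\begin{thm}\label{thm:main}
Assume {\rm(G)} and fix $k\ge1$.
\begin{itemize}
\item[(i)] If $N/d^{k-1}\to\infty$ and $R>R_k(\tau,S)$, then $\err_R(\psi)\to0$ for a profile detector $\psi$ that uses only the first $k+1$ moments of $\hat\nu_\x$.
\item[(ii)] If $N/d^k\to0$, $R<R_k(\tau,S)$, and $\tau$ has at least $k+1$ support points, then $\liminf\err_R(\psi)\ge1$ for all profile detectors.
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $p=\sum_jp_jt^j$ feasible in \eqref{eq:Rk} with $A:=\int tp\,d\tau<R^2$. Choose $\eta>0$ with $A+2\eta<(1-\eta)R^2$, and put $Q(\x)=\x^Tp(\Sigma)\x/d$. For large $d$ we have $tp(t)\ge1-\eta$ on $\spec\Sigma$. Hence $Q(\x)\ge A+2\eta$ whenever $r(\x)\ge R$, while $Q(\X)\to A$ in probability. Following \eqref{eq:cum}, estimate $Q$ by
\[
\hat Q(\x)=\frac1d\sum_{j=0}^kp_j\Big[\frac{\hat\kappa_{j+1}(\x)}{2^j(j+1)!}-\frac{\tr\Sigma^{j+1}}{j+1}\Big].
\]
The detector flags $\x$ if $\hat Q(\x)>A+\eta$ or $\hat\kappa_1(\x)>3a^2d$.

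Suppose first that $\|\x\|^2\le4a^2d$. By Lemma \ref{lem:est}(b), each moment of $(Z-\kappa_1)/\sqrt d$ is bounded, so its empirical moments have errors $O_\Pr(N^{-1/2})$. Cumulants are polynomials in the moments, and therefore
\begin{equation}\label{eq:cumerr}
\hat\kappa_j(\x)-\kappa_j(\x)=O_\Pr(d^{j/2}N^{-1/2})=o_\Pr(d),\qquad1\le j\le k+1,
\end{equation}
uniformly in such $\x$. Thus $\hat Q(\x)=Q(\x)+o_\Pr(1)$, and these points are flagged with probability tending to one if $r(\x)\ge R$. Since $\|\X\|^2/d\to m_1(\tau)\le a^2$ and $\kappa_1(\X)/d\to2m_1(\tau)$ in probability, $\X$ is flagged with probability tending to zero.

If $\|\x\|^2>4a^2d$, then $\kappa_1(\x)\ge\|\x\|^2$ and $\kappa_2(\x)\le C\|\x\|^2$. Chebyshev's inequality gives $\Pr(\hat\kappa_1(\x)\le3a^2d)\le C/d$. This proves (i).

(ii) For $\x\in\R^d$, consider the finite linear program
\[
V(\x)=\max\big\{m_0(\rho):\ \rho\ge0\text{ on }\spec\Sigma,\ \ m_j(\rho)=m_j(\rho_\x)\text{ for }1\le j\le k+1\big\}.
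\]
It is feasible, and it is bounded because $m_0\le m_1$. By duality,
\[
V(\x)=\min\Big\{\int tp\,d\rho_\x:\ p\in\R_k[t],\ \ tp(t)\ge1\text{ on }\spec\Sigma\Big\}.
\]
We claim that $\liminf V(\x_d)\ge R_k(\tau,S)^2$ whenever $\rho_{\x_d}\to\tau$ weakly. Let $p_d$ be optimal in the dual. It is positive on $\spec\Sigma$, so
\[
\int t|p_d|\,d\rho_{\x_d}=V(\x_d)\le m_1(\rho_{\x_d})\le C.
\]
If the coefficients of $p_d$ were unbounded, we could normalize them and pass to a limit. This would give a nonzero $p\in\R_k[t]$ with $\int t|p|\,d\tau=0$, which is impossible since $\tau$ has at least $k+1$ support points. So every subsequence has a further one along which $p_d$ converges to some $p$. By Hausdorff convergence, $p$ is feasible in \eqref{eq:Rk}, and $V(\x_d)\to\int tp\,d\tau$. The claim follows, and it implies $\Pr(V(\X)<R^2)\to0$.

Let $\X'$ be a measurable function of $\X$ such that $\rho_{\X'}$ is optimal for $V(\X)$; for example, use the lexicographically largest optimal solution. Then $r(\X')^2=V(\X)$, and $\X'^T\Sigma^j\X'=\X^T\Sigma^j\X$ for $0\le j\le k$. Applying Lemma \ref{lem:hell} conditionally on $\X$, we get
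\[
|\E\,\psi(D(\X))-\E\,\psi(D(\X'))|\le C\sqrt{N/d^k}+\Pr(\|\X\|^2>4a^2d)\to0 .
\]
Now \eqref{eq:mix} concludes the proof.
\end{proof}

The moments used in (i) are entries of the Hankel matrix of \cite{GHLT} for degree $\lceil(k+1)/2\rceil$. So the optimal detector costs no more to evaluate than the UCF of that degree.

\subsection{The worst spectrum}

\begin{cor}\label{cor:worst}
Fix $k\ge1$.
\begin{itemize}
\item[(i)] One always has $R_k(\tau,S)\le R_k^*(a)$. Values arbitrarily close to $R_k^*(a)$ occur for pairs $(\tau,S)$ in which $\tau$ has $k+2$ atoms and $S$ is its support.
\item[(ii)] If $\tau$ has at least $k+2$ support points, then $R_k(\tau,S)>1$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Let $T_{k+1}$ be the Chebyshev polynomial and $u(t)=(a^2+1-2t)/(a^2-1)$. Put $e_k=1/T_{k+1}(u(0))$. With $\gamma=((a+1)/(a-1))^{k+1}$ we have $T_{k+1}(u(0))=(\gamma+1/\gamma)/2$, and so
\[
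\frac{1+e_k}{1-e_k}=\Big(\frac{\gamma+1}{\gamma-1}\Big)^2=R_k^*(a)^2 .
\]
Define $p^*\in\R_k[t]$ by $tp^*(t)=1-e_kT_{k+1}(u(t))$. On $[1,a^2]$ this function takes values in $[1-e_k,1+e_k]$. Hence $p^*/(1-e_k)$ is feasible in \eqref{eq:Rk}, which gives the upper bound.

For the converse, let $S=\{t_0<\dots<t_{k+1}\}$, where $u(t_j)=\cos(j\pi/(k+1))$. Let $w_j=w\prod_{i\ne j}|t_i-t_j|^{-1}$ with $w>0$. A divided difference of order $k+1$ annihilates $\R_k[t]$, so $\sum_j(-1)^jw_jp(t_j)=0$ for $p\in\R_k[t]$. Put
\[
\alpha=\sum_{j\text{ odd}}\frac{w_j}{t_j}\,\delta_{t_j},\qquad\beta=\sum_{j\text{ even}}\frac{w_j}{t_j}\,\delta_{t_j},
\]
and choose $w$ so that $m_0(\alpha)=1$. Then $\int tp\,d\alpha=\int tp\,d\beta$ for all $p\in\R_k[t]$. Since $t_jp^*(t_j)=1-(-1)^je_k$, taking $p=p^*$ gives $m_0(\beta)=R_k^*(a)^2$. Now let $\tau=(1-\eta)\alpha+\eta\beta/m_0(\beta)$ with $0<\eta<1$. Every feasible $p$ satisfies
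\[
\int tp\,d\tau\ge(1-\eta)\int tp\,d\alpha=(1-\eta)\int tp\,d\beta\ge(1-\eta)R_k^*(a)^2 .
\]

(ii) The compactness argument in the proof of Theorem \ref{thm:main}(ii) shows that the infimum in \eqref{eq:Rk} is attained at some $p$. If its value were $1$, the polynomial $tp(t)-1$ would vanish at $k+2$ points, hence identically. This fails at $t=0$.
\end{proof}

It follows that if $R_{k+1}^*(a)<R<R_k^*(a)$, then the worst-case sample size for radius $R$ is of order $d^k$. Indeed, $N/d^k\to\infty$ suffices for all Gaussian sequences, and $N/d^k\to0$ fails for some. The exponent is
\[
k=\left\lfloor\frac{\artanh(1/R)}{\artanh(1/a)}\right\rfloor-1,
\]
which gives the two values quoted in the introduction. Part (ii) shows that the loss is not confined to special spectra. If $\tau$ has infinite support, no polynomial sample size allows resolution $1$.

\section{The UCF at every degree}\label{sec:ucf}

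The UCF of degree $n$ depends on $2n$ moments of the profile, so one might expect it to approach the limit of Theorem \ref{thm:main} as $n$ and $N$ grow. We show that its resolution does not improve at all.

\subsection{Monotonicity property}

The next lemma says that the UCF is monotone for the star order \cite{BP}.

\begin{lem}\label{lem:star}
Let $\nu$ be a probability measure on a compact interval $I\subset(0,\infty)$. Let $\phi:I\to(0,\infty)$ be nondecreasing, with $\phi(z)/z$ nonincreasing. Then the pushforward $\phi\#\nu$ satisfies $\Lambda_n^{\phi\#\nu}(0)\le\Lambda_n^\nu(0)$ for all $n$.
\end{lem}

\begin{proof}
Let $P$ have degree at most $n$ and $P(0)=1$. Write $P(z)=\prod_{j=1}^n(1-\omega_jz)$ with $\omega_j\in\mathbb C$. Let $1/\zeta_j$ be the point of the segment $\{1/z:z\in I\}$ nearest to $\omega_j$, so that $\zeta_j\in I$. For $z\in I$,
\[
|1-\omega_jz|=z\,|z^{-1}-\omega_j|\ge z\,|z^{-1}-\zeta_j^{-1}|=|1-z/\zeta_j|\ge|1-\phi(z)/\phi(\zeta_j)| .
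\]
The last inequality holds because $\phi(z)/\phi(\zeta_j)$ lies between $1$ and $z/\zeta_j$. So the polynomial $\tilde P(z)=\prod_j(1-z/\phi(\zeta_j))$ satisfies $\tilde P(0)=1$ and $|\tilde P\circ\phi|\le|P|$ on $I$. Square and integrate against $\nu$.
\end{proof}

\subsection{The UCF ranks points by one number}

Let $v(\x)=\kappa_2(\x)^{1/2}/\kappa_1(\x)$ be the coefficient of variation of $\nu_\x$. Let $F_\x$ be the distribution function of $\nu_\x$, and put $G_\x=\Phi^{-1}\circ F_\x$. This is an increasing bijection from $(0,\infty)$ onto $\R$.

\begin{lem}\label{lem:quant}
Fix $B$ and a positive sequence $\varepsilon_d\to0$. Uniformly for $\|\x\|^2\le Bd$ and $|z-\kappa_1(\x)|\le\varepsilon_dd$,
\[
G_\x'(z)=\frac{1+o(1)}{\kappa_2(\x)^{1/2}},\qquad G_\x(\kappa_1(\x))=o(1).
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:est}(a), $z=K'(\theta)$ for some $|\theta|\le C\varepsilon_d$, and $\sigma_\theta^2=(1+o(1))\kappa_2(\x)$. We treat $\theta\ge0$; the other case is the same with $-Z$ in place of $Z$. Put $w=\theta\sigma_\theta$, and let $h=\varphi/(1-\Phi)$ be the normal hazard rate. Recall that $0<h'<1$ and $h(y)>y$. In particular, $h(w)$ is of order $1+w$.

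By the definition of $g_\theta$,
\[
q_\x(z)=e^{K(\theta)-\theta z}\,\frac{g_\theta(0)}{\sigma_\theta},\qquad1-F_\x(z)=e^{K(\theta)-\theta z}\int_0^\infty e^{-wy}g_\theta(y)\,dy .
\]
Replacing $g_\theta$ by $\varphi$ changes the integral by at most $\min(\|g_\theta-\varphi\|_1,\|g_\theta-\varphi\|_\infty/w)=o(1)/(1+w)$. Moreover,
\[
\int_0^\infty e^{-wy}\varphi(y)\,dy=e^{w^2/2}(1-\Phi(w))=\varphi(0)/h(w).
\]
So the replacement has relative error $o(1)$, and we obtain
\begin{equation}\label{eq:hazard}
\frac{q_\x(z)}{1-F_\x(z)}=(1+o(1))\,\frac{h(w)}{\sigma_\theta}.
\end{equation}

Taylor's formula at $\theta$, together with $K(0)=0$, gives $K(\theta)-\theta z=-w^2/2+O(d\theta^3)=-w^2/2+o(w^2)$. With $H=-\log(1-\Phi)$, the expression for $1-F_\x(z)$ now yields
\[
H(G_\x(z))=H(w)+o(1+w^2).
\]
Since $H$ is increasing and $H'=h\ge c(1+w)$ on $[(w-1)/2,\infty)$, it follows that $G_\x(z)=w+o(1+w)$. For $\theta=0$ this is the second assertion. In general it gives $h(G_\x(z))=(1+o(1))h(w)$. The first assertion then follows from \eqref{eq:hazard}, because $G_\x'=q_\x/((1-F_\x)\,h(G_\x))$.
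\end{proof}

\begin{prop}\label{prop:couple}
Fix $B$ and $\delta>0$, and let $\log N=o(d)$. Suppose that $\|\x\|^2,\|\x'\|^2\le Bd$ and $v(\x')\ge(1+\delta)v(\x)$. Then $D(\x)$ and $D(\x')$ can be coupled so that, with probability $1-o(1)$ uniformly in $\x$ and $\x'$,
\[
\Lambda_n^{\hat\nu_{\x}}(0)\le\Lambda_n^{\hat\nu_{\x'}}(0)\qquad\text{for all }n\text{ simultaneously}.
\]
\end{prop}

\begin{proof}
Let $\xi_1,\dots,\xi_N$ be independent standard normal variables, and realize the two vectors as $(G_\x^{-1}(\xi_i))_i$ and $(G_{\x'}^{-1}(\xi_i))_i$. Put $L=(d\log2N)^{1/4}$. With probability at least $1-2Ne^{-L^2/2}=1-o(1)$, all $\xi_i$ lie in $[-L,L]$.

Apply Lemma \ref{lem:quant} with $\varepsilon_d=(L/\sqrt d)^{1/2}$, which tends to $0$. Since $\varepsilon_d\sqrt d/L\to\infty$, the image under $G_\x$ of the interval $|z-\kappa_1(\x)|\le\varepsilon_dd$ contains $[-L,L]$. As $\kappa_1(\x)\ge d$, we have $G_\x^{-1}=(1+o(1))\kappa_1(\x)$ on $[-L,L]$. Hence
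\[
(\log G_\x^{-1})'=(1+o(1))\,v(\x)\quad\text{on }[-L,L],
\]
and likewise for $\x'$. On $I=G_{\x'}^{-1}([-L,L])$, the increasing map $\phi=G_\x^{-1}\circ G_{\x'}$ therefore satisfies
\[
\frac{z\phi'(z)}{\phi(z)}=(1+o(1))\,\frac{v(\x)}{v(\x')}\le1 .
\]
Since $\hat\nu_\x=\phi\#\hat\nu_{\x'}$, Lemma \ref{lem:star} applies.
\end{proof}

Thus the point whose distances have the larger relative spread looks more normal at every degree, however large those distances are. To turn this into a resolution, define for finite nonnegative measures $\rho$ on $S$
\[
\Psi(\rho)=\frac{4m_2(\rho)+2m_2(\tau)}{(m_1(\rho)+m_1(\tau))^2},\qquad R_U(\tau,S)^2=\sup\{m_0(\rho):\ \Psi(\rho)\ge\Psi(\tau)\}.
\]
The supremum is finite, since $\Psi(\rho)\to0$ as $m_0(\rho)\to\infty$. By \eqref{eq:cum}, $d\,v(\x_d)^2\to\Psi(\rho)$ whenever $\rho_{\x_d}\to\rho$ weakly.

\begin{thm}\label{thm:ucf}
Assume {\rm(G)}, $N\to\infty$ and $\log N=o(d)$. Then the class of UCF detectors has resolution $R_U(\tau,S)$, and this resolution is attained by thresholding the UCF of degree one.
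\end{thm}

\begin{proof}
Let $R<R_U$, and choose $\rho$ with $m_0(\rho)>R^2$ and $\Psi(\rho)\ge\Psi(\tau)$. The function
\[
\rho\mapsto\Psi(\tau)(m_1(\rho)+m_1(\tau))^2-4m_2(\rho)-2m_2(\tau)
\]
is convex. It is negative at $\rho=0$, since $\Psi(0)=\frac43\Psi(\tau)$. After multiplying $\rho$ by a factor slightly below $1$, we may therefore assume $\Psi(\rho)>\Psi(\tau)$.

Moving the mass of $\rho$ to the nearest eigenvalues gives points $\x'_d$ with $\rho_{\x'_d}\to\rho$. Then $r(\x'_d)\ge R$ and $\|\x'_d\|^2=O(d)$. For some $\delta>0$, we also have $v(\x'_d)\ge(1+\delta)v(\X)$ with probability tending to one. Proposition \ref{prop:couple}, applied conditionally on $\X$, shows that every UCF detector satisfies
\[
\E\,\psi(D(\x'_d))\le\E\,\psi(D(\X))+o(1).
\]
By \eqref{eq:mix}, $\liminf\err_R(\psi)\ge1$.

Now let $R>R_U$. By weak compactness and the decay of $\Psi$, there is $\eta>0$ such that $\Psi(\rho)\le\Psi(\tau)-2\eta$ whenever $m_0(\rho)\ge R^2$. Flag $\x$ when
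\[
\hat\Psi(\x):=d\,\hat\kappa_2(\x)/\hat\kappa_1(\x)^2\le\Psi(\tau)-\eta .
\]
By \eqref{eq:deg1}, $1/\Lambda_1^{\hat\nu_\x}(0)=1+d/\hat\Psi(\x)$, so this is a threshold on the UCF of degree one. By \eqref{eq:cumerr} with $k=1$, $\hat\Psi(\X)\to\Psi(\tau)$ in probability.

Consider any sequence with $r(\x_d)\ge R$. After passing to a subsequence, there are two cases. In the first, $\rho_{\x_d}$ converges to a measure $\rho$ on $S$ with $m_0(\rho)\ge R^2$, and then $\hat\Psi(\x_d)\to\Psi(\rho)$ in probability. In the second, $\|\x_d\|^2/d\to\infty$. Then $\kappa_1\ge\|\x_d\|^2$ and $\kappa_2\le C\|\x_d\|^2$, so $\hat\Psi(\x_d)=O_\Pr(d/\|\x_d\|^2)=o_\Pr(1)$. In both cases $\x_d$ is flagged with probability tending to one.
\end{proof}

\subsection{Example: one stretched axis}

Let $\Sigma$ have one eigenvalue $A=a^2\ge2$ and all others equal to $1$. Then $\tau=\delta_1$ and $S=\{1,A\}$. The polynomial $p(t)=(1+A-t)/A$ satisfies $tp(t)=1$ on $S$, so $R_1(\tau,S)=1$. By Theorem \ref{thm:main}(i), the mean and variance of the squared distances give resolution $1$ for every $N\to\infty$.

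For the UCF, note that $m_2=(1+A)m_1-Am_0$ for every measure on $S$. The condition $\Psi(\rho)\ge\Psi(\tau)=3/2$ becomes
\[
8A\,m_0\le1+(8A+2)\,m_1-3m_1^2 .
\]
The right side is largest at $m_1=(4A+1)/3$, where it allows $m_0=(4A^2+2A+1)/(6A)$. For $A\ge2$ these values satisfy $m_0\le m_1\le Am_0$, so they are the moments of a nonnegative measure on $S$. Hence
\[
R_U=\sqrt{\frac{4a^4+2a^2+1}{6a^2}}\ >\ \sqrt{\tfrac23}\;a\ >\ 0.81\,a .
\]

For $a=10$, there are thus points at eight times the normal Mahalanobis radius that the UCF flags asymptotically no more often than normal data. This holds at every degree and every subexponential sample size. Rescaling coordinates to unit variance does not help, since the long axis may be taken along $(1,\dots,1)$, in which case all coordinates have the same variance.

\section{An exponential lower bound}\label{sec:exp}

For Gaussian data, every radius $R>1$ is reached by some polynomial sample size. We now show that among concentrated measures, the first step $R_1^*(a)=(a+1/a)/2$ cannot be improved with subexponentially many samples.

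\subsection{A point set with a single profile}

\begin{lem}\label{lem:block}
Let $1<R<R_1^*(a)$. There are an integer $b$ and a finite, centrally symmetric set $\mathcal A\subset\R^b$ such that the uniform measure on $\mathcal A$ has the following properties.
\begin{itemize}
\item[(a)] Its covariance $\Sigma_{\mathcal A}$ has spectrum in $(1,a^2)$.
\item[(b)] All points of $\mathcal A$ have the same norm and the same distance profile.
\item[(c)] Some $\bu^*\in\mathcal A$ satisfies $\bu^{*T}\Sigma_{\mathcal A}^{-1}\bu^*>R^2b$.
\end{itemize}
\end{lem}

\begin{proof}
Choose even positive integers $s_1<s_2$ with $s_2/s_1<a^2$ and $s_0^2/(s_1s_2)>R^2$, where $s_0=(s_1+s_2)/2$. This is possible because $s_0^2/(s_1s_2)\to R_1^*(a)^2$ as $s_2/s_1\to a^2$.

Take the disjoint union of one complete bipartite graph with sides $s_1,s_2$ and of $\ell$ complete bipartite graphs with sides $s_0,s_0$. This graph has $b=2s_0(\ell+1)$ vertices and $M=s_1s_2+\ell s_0^2$ edges. The degrees of the two ends of any edge add up to $2s_0$. Let $\mathcal A$ consist of the $4M$ points $\gamma(\pm\mathbf e_i\pm\mathbf e_j)$, where $\{i,j\}$ is an edge and $\gamma>0$.

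The covariance is diagonal, with entries $\gamma^2\deg(i)/M$. The degrees lie in $[s_1,s_2]$, so $\gamma$ can be chosen to give (a).

All points have squared norm $2\gamma^2$. The inner product of a given point with the points of $\mathcal A$ takes each of the values $\pm2\gamma^2$ once, each of the values $\pm\gamma^2$ exactly $2(2s_0-2)$ times, and is $0$ otherwise. This gives (b).

If $\bu^*$ comes from an edge of the first component, then
\[
\frac{\bu^{*T}\Sigma_{\mathcal A}^{-1}\bu^*}b=\frac Mb\Big(\frac1{s_1}+\frac1{s_2}\Big)=\frac{s_1s_2+\ell s_0^2}{(\ell+1)s_1s_2},
\]
which exceeds $R^2$ for large $\ell$.
\end{proof}

\subsection{The separation}

\begin{thm}\label{thm:exp}
Fix $a>1$.
\begin{itemize}
\item[(i)] Let $1<R<R_1^*(a)$ and $0<\varepsilon<R-1$. There are $c>0$ and a concentrated sequence $\mu$, with $\spec\Sigma\subset[1,a^2]$, such that the following holds for all large $d$. The support of $\mu$ is an ellipsoid $\om\subset\{r\le1+\varepsilon\}$, on which $\mu$ has a smooth positive density, and every profile detector with $N\le e^{cd}$ has $\err_R\ge1-e^{-cd}$.
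\item[(ii)] Let $R>R_1^*(a)$. For every concentrated sequence $\mu$ with $\spec\Sigma\subset[1,a^2]$ and every $N\to\infty$, some profile detector has $\err_R\to0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) \emph{The measure.} Take $\mathcal A$, $b$ and $\bu^*$ from Lemma \ref{lem:block}. Write $d=Lb+d'$ with $2\le d'<b+2$, and fix $\lambda\in(1,a^2)$. Let $\U$ be uniform on $\mathcal A^L$, let $\W\sim\mathcal N(0,\lambda I_{d'})$ and $\boldsymbol\xi\sim\mathcal N(0,I_{Lb})$, all independent. Put
\[
\V_0=(\U,\W),\qquad\V=(\U+e^{-d}\boldsymbol\xi,\W).
\]
Let $\Sigma_0$ be the covariance of $\V_0$, and $r_0$ the corresponding Mahalanobis radius. Define $\mu$ as the law of $\V$ conditioned on $\om=\{r_0\le1+\varepsilon/2\}$. It is centrally symmetric and has a smooth positive density on $\om$.

The variable $d\,r_0(\V_0)^2$ is a sum of $L$ independent bounded terms of mean $b$ and one $\chi^2_{d'}$ variable. By Hoeffding's inequality and Gaussian tail bounds, $r_0(\V)\to1$ in probability and $\Pr(\V\notin\om)\le e^{-c'd}$ for some $c'\in(0,1)$. The vector $\V$ consists of independent centered blocks that are uniformly sub-Gaussian, so it is sub-Gaussian with a constant independent of $d$. By the Cauchy--Schwarz inequality, the conditioning changes its covariance by $o(1)$ in operator norm. Thus $\|\Sigma-\Sigma_0\|\to0$. Consequently $\spec\Sigma\subset[1,a^2]$, $r/r_0\to1$ uniformly, and $\om\subset\{r\le1+\varepsilon\}$.

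Since $\|\U\|$ is constant, $\|\V\|^2$ differs from a constant by a variable with bounded fourth moment. Conditioning on $\om$ at most doubles all probabilities, so this bound and the sub-Gaussian bound pass to $\mu$. Hence $\mu$ is concentrated.

\emph{The anomaly.} Let $\X'=(\bu^*,\dots,\bu^*,\W')$, with $\W'$ an independent copy of $\W$. Since $Lb/d\to1$, Lemma \ref{lem:block}(c) shows that $r(\X')\ge R$ always holds for large $d$. We compare the laws of $D(\X)$ and $D(\X')$ in three steps.

First, replace $\mu$ by the law of $\V$, for the sample and for $\X$. The total cost in total variation, over the two laws, is at most $(2N+1)e^{-c'd}$.

Second, remove the noise $e^{-d}\boldsymbol\xi$ from these points. This changes the $i$th squared distance by an amount $\Delta_i$ with $\E|\Delta_i|\le Cde^{-d}$, and $\Delta_i$ does not involve the last $d'$ coordinates. Condition on everything except the last $d'$ coordinates of the sample points. The squared distances are then independent, and each is a constant plus $\lambda$ times a noncentral $\chi^2_{d'}$ variable. As $d'\ge2$, such a variable has an independent $\chi^2_2$ summand, whose density is $\frac12e^{-z/2}$ on $z>0$. A shift by $\Delta_i$ therefore changes the conditional law by at most $|\Delta_i|/2$ in total variation. This step costs at most $CNde^{-d}$.

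Third, the sample now has the law of $\V_0$, and the query lies in $\mathcal A^L\times\R^{d'}$. Squared distances add over the independent blocks. By Lemma \ref{lem:block}(b), the profile of the query depends only on its last $d'$ coordinates. These have the same law for the two queries, so the two distance vectors have the same law.

By \eqref{eq:mix}, $\err_R(\psi)\ge1-(2N+1)e^{-c'd}-CNde^{-d}$. Taking $c=c'/3$ proves (i).

(ii) By central symmetry,
\[
\kappa_1(\x)=\|\x\|^2+\tr\Sigma,\qquad\kappa_2(\x)=4\,\x^T\Sigma\x+\operatorname{Var}\|\X\|^2 .
\]
Let $p(t)=(1+a^2-t)/a^2$. On $[1,a^2]$ we have $1\le tp(t)\le R_1^*(a)^2$, which is the estimate behind Kantorovich's inequality. So $Q(\x)=\x^Tp(\Sigma)\x/d$ satisfies $r^2\le Q\le R_1^*(a)^2r^2$, and $Q$ is an affine function of $\kappa_1/d$ and $\kappa_2/d$. Let $\hat Q$ be the same function of the empirical cumulants. Flag $\x$ if $\hat Q(\x)>(R^2+R_1^*(a)^2)/2$ or $\hat\kappa_1(\x)>3a^2d$.

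For $\|\x\|^2\le4a^2d$, concentration bounds the fourth moment of $(Z-\kappa_1)/\sqrt d$. Hence \eqref{eq:cumerr} holds with $k=1$, and $\hat Q=Q+o_\Pr(1)$. For larger $\x$ we have $\kappa_2(\x)\le C\|\x\|^2$. Since $r(\X)\to1$ and $\|\X\|^2=\tr\Sigma+o_\Pr(d)$, the proof ends as that of Theorem \ref{thm:main}(i).
\end{proof}

\begin{rem}
For the measure in (i), Proposition \ref{prop:bench} shows that the multivariate CF of degree one succeeds once $N/d\to\infty$. The exponential order in (i) is also sharp. Indeed, $\om$ can be partitioned into at most $C^d$ cells of diameter less than $(R-1-\varepsilon)\sqrt d$, and the cell of $\X$ contains no sample point with probability at most $C^d/N$. By the distance bound in Remark \ref{rem:compact}, the nearest-neighbor distance then has vanishing risk when $N/C^d\to\infty$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

Passing from the data to the distance profile removes the large moment matrix, but the dependence on the dimension returns in the sample size. For Gaussian data, each factor of $d$ gives one more degree in the polynomial approximation of $1/t$ on the spectrum, and no other use of the distances does better. For general concentrated data, the worst-case resolution stays at $(a+1/a)/2$ for all subexponential sample sizes. On Gaussian data the UCF can fall well short of these limits, because at every degree it responds to the relative spread of the distances. The detector of Theorem \ref{thm:main}(i) attains the Gaussian limit from the same Hankel entries.

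These results do not contradict the dichotomy proved in \cite{GHLT}, which concerns the population measure in fixed dimension, nor the benchmarks reported there. They are asymptotic, with $a$ and $k$ fixed, and they do not describe the windows where $N/d^k$ has a finite positive limit. Methods that also use the mutual distances of the sample, for instance to whiten it, are not profile detectors. Rules that are not monotone in the UCF scores are covered by Theorems \ref{thm:main} and \ref{thm:exp}, but not by Theorem \ref{thm:ucf}. Finally, the density in Theorem \ref{thm:exp} is far from log-concave. We do not know whether the exponential separation holds for uniform measures on convex bodies.

\end{document}
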